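\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{proposition}{\indent\sc Proposition}
\newtheorem{lemma}{\indent\sc Lemma}
\newtheorem{corollary}{\indent\sc Corollary}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}\par\nopagebreak\smallskip}

\begin{document}

\title{Superalgebraic convergence of the greedy separable method for flows in heterogeneous random media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate of the pure greedy separable method (Proper Generalized Decomposition) for single-phase flow with a random permeability. Yang, Guha, Efendiev and Mallick showed that it converges, without a rate, and the general theory of greedy algorithms gives about $n^{-0.182}$. We prove that, in two space dimensions and for a deterministic source, the error after $n$ terms decays faster than every power of $n$ whenever the random part of the log permeability is uniformly smooth in space. The contrast and the number of parameters are arbitrary, and the domain and the background permeability may be rough. For a truncated Karhunen--Lo\`eve expansion with analytic modes, the error is at most $\exp(-(\log n)^{3/2-o(1)})$. For random sources the method attains every algebraic rate of best $n$-term approximation. In three dimensions we obtain the rates $n^{-\beta}$ with $\beta<1$. The proof bounds the effective rank of the error by a localized log-determinant.
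\end{abstract}

\section{Introduction}

Bayesian estimation of subsurface properties needs the pressure field for a very large number of parameter values. A model problem is
\begin{equation}\label{model}
-\nabla\cdot(\kappa(x,\mu)\nabla u(x,\mu))=f\ \text{ in }\Omega_x,\qquad u|_{\partial\Omega_x}=0,
\end{equation}
where the permeability $\kappa$ depends on a random parameter $\mu$. The Proper Generalized Decomposition \cite{AMCK,Nouy} replaces the repeated solves by one expansion $u\approx\sum_{i\le n}a_i(\mu)v_i(x)$. Each term minimizes the energy of the current error and is never revised. Yang, Guha, Efendiev and Mallick \cite{YGEM} built a variational Bayesian inversion on expansions of this kind. Their Theorem 1 states that, for $\Omega_x\subset\mathbb R^2$, the error tends to zero in the energy norm. Our aim is to find out how fast.

That theorem follows the analysis of Le Bris, Leli\`evre and Maday \cite{LLM}. Convergence is also known for abstract elliptic and convex problems \cite{FN,CEL}, and a related variable-separation scheme is analyzed in \cite{CLYZ}. Aza\"iez, Ben Belgacem, Casado-D\'iaz, Chac\'on Rebollo and Murat \cite{ABCCM} prove convergence for general symmetric parametric problems. They leave open the rate and its comparison with the singular value expansion.

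To our knowledge, the rates available for \eqref{model} at arbitrary contrast, without a fixed discretization, are those of the pure greedy algorithm in a general dictionary. If the singular values of $u$ are summable, the error is $O(n^{-1/6})$ by DeVore and Temlyakov \cite{DT}, and Sil'nichenko \cite{Sil} raised the exponent to about $0.182$. Klusowski and Siegel \cite{KS} proved that this exponent is sharp over all dictionaries. In contrast, the best $n$-term error often decays faster than any power \cite{CD}. Reduced basis methods inherit such rates \cite{BCDDPW}, but they recompute all coefficients by a projection at each step.

We show that the pure greedy method is itself superalgebraic for planar flow. The result is not perturbative: $\kappa$ couples $x$ and $\mu$ in the principal part of the operator, and need not be close to a product of a function of $x$ and a function of $\mu$. The contributions are:
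1) convergence faster than every power for $d\le2$ and spatially smooth randomness, with any number of parameters;
2) the same in every space dimension, for spatially rough fields that depend smoothly on at most two parameters;
3) explicit rates beyond the algebraic scale for Karhunen--Lo\`eve expansions (KLE);
and 4) a comparison with best $n$-term approximation for arbitrary random sources, which for $d=3$ covers all rates $n^{-\beta}$ with $\beta<1$.

Several tools are borrowed. The log-determinant is a familiar substitute for the rank \cite{FHB}, and following its increments under low-rank updates is standard in sequential regression \cite{APS}. Cutting the spectrum of commuting operators into small cubes comes from Weyl--von Neumann theory, where dimension two is critical for Hilbert--Schmidt perturbations \cite{Voi}. Lemma \ref{lem:op} uses the usual parametrix construction. The new ingredient is the rank estimate of Proposition \ref{prop}.

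\section{Outline of the paper}

A greedy step removes a fraction of the squared error comparable to the reciprocal of the effective rank of that error. A priori, this rank could grow in proportion to the number of steps. We show that it grows much more slowly.

Cut the domain into cells of size $\delta$. On a cell the weight is separable up to $O(\delta)$, so a greedy step is nearly an orthogonal projection, which cannot increase singular values. The deviation enters a suitable log-determinant only through its square. When the step sizes are measured in $\ell^q$, summation over the $\delta^{-d}$ cells costs a factor $\delta^{-d(1-q/2)}$. The net factor $\delta^{2-d(1-q/2)}$ is small for every $q>0$ when $d\le2$.

Section \ref{sec:forward} describes the method and the assumptions. Section \ref{sec:conv} states the results, and Section \ref{sec:disc} discusses their limits. Appendix \ref{app:A} collects operator estimates, and Appendix \ref{app:B} proves the theorems.

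\section{Forward solution by greedy separation}\label{sec:forward}

Let $\Omega_x\subset\mathbb R^d$ be bounded and open. Let $(\Omega_\mu,d\mu)$ be a probability space for which $W=L^2(\Omega_\mu)$ is separable. We write
\[
\kappa(x,\mu)=\kappa_0(x)e^{Y(x,\mu)},
\]
where $\log\kappa_0$ and $Y$ are bounded and measurable, and we fix $0<c_1\le e^Y\le c_2$. The space $V=H^1_0(\Omega_x)$ carries the inner product $(v,v')_V=\int\kappa_0\nabla v\cdot\nabla v'\,dx$. On $\Gamma=W\otimes V=L^2(\Omega_\mu;V)$ the energy product and norm are
\[
\langle w,w'\rangle=\int_{\Omega_\mu}\int_{\Omega_x}\kappa\nabla w\cdot\nabla w'\,dx\,d\mu,\qquad \|w\|^2=\langle w,w\rangle .
\]
For $f\in\Gamma^*$, let $u\in\Gamma$ be the weak solution of \eqref{model}.

Each $w\in\Gamma$ defines a Hilbert--Schmidt operator $a\mapsto\int aw\,d\mu$ from $W$ to $V$, with singular values $s_1(w)\ge s_2(w)\ge\cdots$. We write $|w|_\tau$ for their $\ell^\tau$ (quasi-)norm, $0<\tau\le\infty$. Let $e_n(u)$ be the distance in $\|\cdot\|$ from $u$ to the sums of $n$ products $a\otimes v$. By Schmidt's theorem,
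\begin{equation}\label{best}
c_1\sum_{j>n}s_j(u)^2\le e_n(u)^2\le c_2\sum_{j>n}s_j(u)^2 .
\end{equation}

\subsection{Solving for $a$ and $v$}

As in \cite{YGEM}, $u_n$ denotes the error after $n$ terms:
\begin{equation}\label{greedy}
u_0=u,\qquad u_n=u_{n-1}-a_n\otimes v_n .
\end{equation}
Its norm equals the dual norm of the residual $f_n=-\nabla\cdot(\kappa\nabla u_n)$. The pure greedy method chooses $(a_n,v_n)\in W\times V$ to minimize $\|u_{n-1}-a\otimes v\|$. A minimizer exists \cite[Theorem 3.3]{ABCCM}. Put
\[
\sigma_n=\|a_n\otimes v_n\|,\qquad g(w)=\sup_{\|a\otimes v\|=1}\langle w,a\otimes v\rangle .
\]
Varying each factor, and minimizing along each line through the origin, we see that any minimizer satisfies
\begin{align}
\langle u_n,a_n\otimes v\rangle&=0\quad\text{for all }v\in V,\label{ELx}\\
\langle u_n,a\otimes v_n\rangle&=0\quad\text{for all }a\in W,\label{ELm}\\
\sigma_n&\ge\gamma\,g(u_{n-1}),\label{weak}
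\end{align}
with $\gamma=1$. Either of \eqref{ELx} and \eqref{ELm} implies
\begin{equation}\label{energy}
\|u_{n-1}\|^2=\|u_n\|^2+\sigma_n^2 .
\end{equation}

\subsection{Assumptions on the permeability}

We need smoothness in only one of the two variables, and we call its dimension $m$.
\begin{itemize}
\item[(X)] The map $x\mapsto Y(x,\cdot)$ is the restriction of a $C^\infty$ map from $\mathbb R^d$ to $L^\infty(\Omega_\mu)$. Here $m=d$.
\item[(M)] The set $\Omega_\mu\subset\mathbb R^{N_2}$ is bounded, $d\mu$ is a Borel measure, and $\mu\mapsto Y(\cdot,\mu)$ is the restriction of a $C^\infty$ map from $\mathbb R^{N_2}$ to $L^\infty(\Omega_x)$. Here $m=N_2$.
\end{itemize}
Assumption (X) allows infinitely many parameters. Neither assumption asks for regularity of $\kappa_0$ or of $\partial\Omega_x$.

From now on, \eqref{greedy} is any sequence that satisfies \eqref{weak} for a fixed $\gamma\in(0,1]$, together with \eqref{ELx} in case (X) or \eqref{ELm} in case (M). This includes the pure greedy method. It also includes alternating iterations that end with the appropriate half step, provided that they achieve \eqref{weak}.

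\section{Convergence analysis}\label{sec:conv}

\subsection{Rates for the forward problem}

We begin with a general source. Since $e_n(u)\le\|u_n\|$, the reverse of \eqref{main} holds with constant one, so the exponent cannot be improved.

\begin{theorem}\label{thm1}
Assume (X) or (M). Let $\beta>0$ satisfy $(m-2)\beta<1$, which is no restriction if $m\le2$, and put $\tau=2/(2\beta+1)$. There is a constant $C$, independent of $f\in\Gamma^*$, such that
\begin{equation}\label{main}
\sup_{n\ge0}\,(n+1)^\beta\|u_n\|\le C\sup_{n\ge0}\,(n+1)^\beta e_n(u)
\end{equation}
and
\begin{equation}\label{mainsum}
\sum_{n\ge1}\|a_n\otimes v_n\|^\tau\le C\sum_{j\ge1}s_j(u)^\tau .
\end{equation}
\end{theorem}

For example, let $m\le3$ and let the singular values of $u$ be summable. Then $\|u_n\|=O(n^{-1/2})$, in place of about $n^{-0.182}$, and the greedy series converges absolutely. For a deterministic source no hypothesis on $u$ is needed.

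\begin{theorem}\label{thm2}
Assume (X) or (M), and let $f\in H^{-1}(\Omega_x)$ be independent of $\mu$. If $m\le2$, then
\[
\|u_n\|=O(n^{-\beta})\quad\text{for every }\beta>0 .
\]
If $m\ge3$, this holds for every $\beta<1/(m-2)$.
\end{theorem}

For a truncated KLE the decay can be quantified.

\begin{theorem}\label{thm3}
Let $f\in H^{-1}(\Omega_x)$, and let $Y=\sum_{j=1}^{N_2}\theta_j\phi_j(x)$, where $\phi_j\in L^\infty(\Omega_x)$ and $\mu=(\theta_1,\dots,\theta_{N_2})$ ranges over a bounded set. In case (X), assume that the $\phi_j$ are real analytic on $\mathbb R^d$. There are $C,c>0$ such that the following hold for $n\ge3$.
\begin{itemize}
\item[(a)] In case (X) with $d=2$ and any $N_2$,
\[
\|u_n\|\le C\exp\Big(-c\,\frac{(\log n)^{3/2}}{(\log\log n)^{1/2}}\Big).
\]
\item[(b)] In case (M) with $N_2=2$ and any $d$,
\[
\|u_n\|\le C\exp\Big(-c\,\frac{(\log n)^{2}}{\log\log n}\Big).
\]
\item[(c)] In case (X) with $\Omega_x$ an interval, and in case (M) with $N_2=1$,
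\[
\|u_n\|\le C\exp\big(-c\,n^{1/(N_2+7)}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proofs]
See Appendix \ref{app:B}.
\end{proof}

Part (a) applies to the permeability fields in the experiments of \cite{YGEM}. There $d=2$, $\theta_j\in[-5,5]$ and the covariance is squared exponential, so the eigenvalue equation extends each KLE mode to an entire function.

\subsection{Approximation of the posterior}

The rates pass to the inverse problem by a standard argument (compare \cite{Stuart}). Take $d\mu$ as the prior. Suppose that we observe $y=\mathcal Ou(\cdot,\mu)+\epsilon$, where $\mathcal O:V\to\mathbb R^M$ is bounded and linear and $\epsilon\sim\mathcal N(0,\sigma_y^2I)$. Let $\Pi$ be the posterior, and let $\Pi_n$ be the posterior computed with $\sum_{i\le n}a_i\otimes v_i$ in place of $u$.

\begin{corollary}
For fixed $y$, the Hellinger distance between $\Pi_n$ and $\Pi$ is at most $C\|u_n\|$. It therefore decays at the rates of Theorems \ref{thm1}--\ref{thm3}.
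\end{corollary}

\begin{proof}
Let $p,p_n\in W$ be the square roots of the two likelihoods. The function $\zeta\mapsto\exp(-|y-\zeta|^2/(4\sigma_y^2))$ is Lipschitz, so $\|p-p_n\|_W\le C\|u_n\|$. The Hellinger distance is the distance in $W$ between $p/\|p\|_W$ and $p_n/\|p_n\|_W$, which is at most $2\|p-p_n\|_W/\|p\|_W$.
\end{proof}

\section{Discussion}\label{sec:disc}

For planar flow with spatially smooth randomness, the greedy expansion loses no algebraic order by never revising its terms. The contrast affects the constants in Theorem \ref{thm1} but not the range of exponents.

The results require (X) or (M), which mere convergence does not. Like Theorem 1 of \cite{YGEM}, they concern the splitting into the two factors $a(\mu)$ and $v(x)$. They do not cover the further factorization of $a$ over the individual $\theta_j$ used in the computations there. We do not know whether the restriction $\beta<1/(m-2)$ is necessary for $m\ge3$, and we do not claim that the rates in Theorem \ref{thm3} are optimal.

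\appendix
\section*{Appendix}

\section{Operator estimates}\label{app:A}

Unless stated otherwise, the constants $C,c>0$ depend only on the domains, $\kappa$, $\gamma$ and the expansions fixed below.

\subsection{The greedy gain and the largest singular value}

Let $\Theta$ be a $C^\infty$ map from $\mathbb R^m$ to a Banach space, and let $Z_0$ be a closed cube. Multiplying by a cutoff and expanding in a real Fourier series on a larger cube gives
\begin{equation}\label{fourier}
\Theta(z)=\sum_i\psi_i(z)\Theta_i\ \text{ on }Z_0,\qquad
\sum_i\big(\|\psi_i\|_{C^r(Z_0)}\|\Theta_i\|\big)^\tau<\infty\ \text{ for all }r\in\mathbb N,\ \tau>0,
\end{equation}
with smooth scalar functions $\psi_i$.

We use two facts on the Schatten classes $\mathcal S_p$ \cite{McC}. First, $|\cdot|_\tau^{\min(1,\tau)}$ is subadditive. Second, for $b\in L^\infty(\Omega_\mu)$ and an operator $E$ on $V$, H\"older's inequality gives
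\begin{equation}\label{holder}
|(b\otimes E)w|_{\tau'}\le\|b\|_\infty\|E\|_{\mathcal S_p}|w|_\tau,\qquad 1/\tau'=1/p+1/\tau,
\end{equation}
where $p=\infty$ stands for the operator norm. Also, the embedding $\iota:V\to L^2(\Omega_x)$ satisfies
\begin{equation}\label{weyl}
s_j(\iota)\le Cj^{-1/d},
\end{equation}
as one sees by extending functions by zero to a cube.

Define $A(\mu)$ on $V$ by $(A(\mu)v,v')_V=\int\kappa(\cdot,\mu)\nabla v\cdot\nabla v'\,dx$, and put $(\mathcal Aw)(\mu)=A(\mu)w(\mu)$.

\begin{lemma}\label{lem:op}
Assume (X) or (M).
\begin{itemize}
\item[(a)] $|w|_\infty\le Cg(w)$ for all $w\in\Gamma$.
\item[(b)] If $f\in H^{-1}(\Omega_x)$, then $|u|_\tau<\infty$ for all $\tau>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\mathcal Aw|_\infty\le\sqrt{c_2}\,g(w)$. For (a) it thus suffices that $\mathcal A^{-1}$ is bounded for $|\cdot|_\infty$. For (b), note that $\mathcal Au$ has rank at most one.

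Under (M), apply \eqref{fourier} to $A(\mu)^{-1}$. By \eqref{holder}, $\mathcal A^{-1}$ is bounded for every $|\cdot|_\tau$, and both claims follow.

Under (X), let $\mathcal D$ be multiplication by $e^{-Y}$ on $\Gamma$. Define $(\mathcal Kw)(\mu)=K(\mu)w(\mu)$, where
\[
(K(\mu)v,v')_V=\int\kappa_0\,v\,\nabla Y(\cdot,\mu)\cdot\nabla v'\,dx .
\]
The product rule gives $\mathcal A\mathcal D=I-\mathcal K$. Multiplication by $\psi$ has norm at most $C\|\psi\|_{C^1}$ on $V$. Hence \eqref{fourier}, applied to $e^{-Y}$, shows that $\mathcal D$ and its adjoint $\mathcal D^*$ in $L^2(\Omega_\mu;V)$ are bounded for every $|\cdot|_\tau$.

Applied to $Y$, \eqref{fourier} gives $\mathcal K=\sum_ib_i\otimes K_i$, where $K_i$ factors through $\iota$. By \eqref{weyl}, $\|K_i\|_{\mathcal S_{2d}}\le C\|\psi_i\|_{C^1}$. Therefore
\begin{equation}\label{smoothing}
|\mathcal Kw|_{\tau'}+|\mathcal K^*w|_{\tau'}\le C_\tau|w|_\tau,\qquad \frac1{\tau'}=\frac1\tau+\frac1{2d}.
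\end{equation}
In particular $|\mathcal K^dw|_2\le C|w|_\infty$. Since $\mathcal A^{-1}$ is bounded for $|\cdot|_2$, part (a) follows from
\[
\mathcal A^{-1}=\mathcal D(I+\mathcal K+\dots+\mathcal K^{d-1})+\mathcal A^{-1}\mathcal K^d .
\]
Taking adjoints in $\mathcal A\mathcal D=I-\mathcal K$ gives $u=\mathcal D^*\mathcal Au+\mathcal K^*u$. In the setting of (b), the first term has finite $|\cdot|_\tau$ for all $\tau$. Start from $|u|_2<\infty$ and apply \eqref{smoothing} repeatedly.
\end{proof}

\subsection{The flux after a greedy step}

The following notation treats both cases together.
\begin{itemize}
\item Under (X), let $Z=\Omega_x$ with the measure $\kappa_0\,dx$, $\mathcal L=L^2(Z;\mathbb R^d)$, $H=W$ and $h_n=a_n$. Put $T_nh=\nabla\int hu_n\,d\mu$, and let $B(z)$ be multiplication by $e^{Y(z,\cdot)}$ on $H$.
\item Under (M), let $Z=\Omega_\mu$, $\mathcal L=W$, $H=V$ and $h_n=v_n$. Put $(T_nh)(\mu)=(u_n(\mu),h)_V$ and $B(z)=A(z)$.
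\end{itemize}
Fix a closed cube $Z_0\supset Z$. After adjusting $c_1$ and $c_2$, the self-adjoint operators $B(z)$ satisfy $c_1\le B(z)\le c_2$ at every point of $Z_0$.

The operator $T_n:H\to\mathcal L$ has singular values $s_j(u_n)$, and
\begin{equation}\label{same}
T_nh=T_{n-1}h\quad\text{if }(h,h_n)_H=0 .
\end{equation}
Lemma \ref{lem:op}(a), \eqref{weak} and the bound $\|T_n-T_{n-1}\|\le C\sigma_n$ give
\begin{equation}\label{Tn}
\|T_{n-1}\|+\|T_n\|\le C\sigma_n\qquad(n\ge1).
\end{equation}

Fix an expansion $B(z)=\sum_i\psi_i(z)B_i$ on $Z_0$ such that $\sum_i\|\psi_i\|_{C^r}\|B_i\|<\infty$ for all $r$. Under (X) we take the $B_i$ to be multiplication operators. Such an expansion exists by \eqref{fourier}. Define
\[
F_n=\sum_i\psi_i\,T_nB_ih_n\in\mathcal L .
\]

\begin{lemma}\label{lem:flux}
For each $\rho\in(0,1)$ there is a subspace $\mathcal E_\rho\subset\mathcal L$ of dimension $N(\rho)\le C\rho^{-m}$ such that
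\[
\operatorname{dist}(F_n,\mathcal E_\rho)\le C\rho\,\sigma_n\|h_n\|_H\quad\text{for all }n\ge1 .
\]
Under (M), or if $\Omega_x$ is an interval, one can take $N(\rho)\le1$.
\end{lemma}

\begin{proof}
Under (M), $F_n(\mu)=(u_n(\mu),A(\mu)v_n)_V$, which vanishes almost everywhere by \eqref{ELm}.

Under (X), $F_n=\int e^Ya_n\nabla u_n\,d\mu$, and \eqref{ELx} says that $F_n$ is orthogonal in $\mathcal L$ to $\nabla V$. On an interval this makes $\kappa_0F_n$ constant. In general, write $T_nB_ih_n=\nabla w_i$ with $w_i\in V$. By \eqref{Tn}, $\|w_i\|_V\le C\sigma_n\|B_i\|\|h_n\|_H$. Then
\[
F_n=\nabla\Big(\sum_i\psi_iw_i\Big)-G,\qquad G=\sum_iw_i\nabla\psi_i,\qquad \|G\|_{V^d}\le C\sigma_n\|h_n\|_H .
\]
Thus $F_n=-P^\perp G$, where $P^\perp$ is the orthogonal projection of $\mathcal L$ onto $(\nabla V)^\perp$. By \eqref{weyl}, the unit ball of $V^d$ lies within distance $\rho$ of a subspace of $\mathcal L$ of dimension at most $C\rho^{-d}$. Let $\mathcal E_\rho$ be the image of that subspace under $P^\perp$.
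\end{proof}

\subsection{A determinant inequality}

For a Hilbert--Schmidt operator $S$ and $t>0$, put
\[
\Phi_t(S)=\log\det(I+t^{-2}SS^*)=\sum_j\log\big(1+s_j(S)^2/t^2\big).
\]
Let $S',S''$ be the restrictions of $S$ to the two summands of an orthogonal decomposition of its domain, and let $X=(t^2+S'S'^*)^{-1/2}$. Then $\|X\|\le1/t$ and $\|XS'\|\le1$. From $t^2+SS^*=X^{-1}(I+XS''S''^*X)X^{-1}$ we obtain
\begin{equation}\label{split}
\Phi_t(S)=\Phi_t(S')+\Phi_1(XS''),\qquad \Phi_t(S')\le\Phi_t(S)\le\Phi_t(S')+\Phi_t(S'').
\end{equation}

\begin{lemma}\label{lem:det}
Let $\mathcal N$ be a subspace of dimension $J$ in the domain of $S$, and let $0\le\eta\le1/2$ and $\zeta\ge0$. Suppose that for each $p\in\mathcal N$ there is a vector $p'$ in the domain with $\|p'\|\le\eta\|p\|$ and $\|Sp-Sp'\|\le\zeta\|p\|$. Then
\[
\Phi_t(S)\le\Phi_t(S|_{\mathcal N^\perp})+J\log(1+\chi^2),\qquad
\chi=\min\big\{\|S|_{\mathcal N}\|/t,\ 2\eta+2\zeta/t\big\}.
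\]
\end{lemma}

\begin{proof}
Take $S'=S|_{\mathcal N^\perp}$ and $S''=S|_{\mathcal N}$. By \eqref{split} it suffices to show that $\|XS''\|\le\chi$. Clearly $\|XS''\|\le\|S''\|/t$. For a unit vector $p\in\mathcal N$, splitting $p'$ along $\mathcal N^\perp$ and $\mathcal N$ gives
\[
\|XSp\|\le\eta\|XS'\|+\eta\|XS''\|+\zeta/t\le\eta+\tfrac12\|XS''\|+\zeta/t .
\]
Take the supremum over $p$.
\end{proof}

\section{Proof of convergence}\label{app:B}

We state the rank estimate, deduce the three theorems, and then prove the estimate. Fix $\ell_0\in(0,1]$; the constants may depend on it. For an integer $r\ge1$ put
\[
\omega_i=\max_{|\alpha|\le r+1}\frac{\ell_0^{|\alpha|}}{\alpha!}\|\partial^\alpha\psi_i\|_{L^\infty(Z_0)},\qquad
L_r=1+\sum_i\omega_i\|B_i\| .
\]
Let $D(t)=\sum_j\log(1+s_j(u)^2/t^2)$.

\begin{proposition}\label{prop}
There are $c_0,C>0$, independent of $f$ and of all the parameters below, with the following property. Let $r\ge1$, $0<4\delta\le\ell\le c_0/L_r$, $0<q\le2$ and $\rho=(2\delta/\ell)^r$. If $t>0$, $n\ge0$ and $\sigma_{n+1}\le t$, then
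\begin{equation}\label{key}
\frac{\|u_n\|^2}{t^2}\le\Lambda\,(1+D(t))+\varepsilon\sum_{k=1}^n\Big(\frac{\sigma_k}{t}\Big)^q,
\end{equation}
where
\[
\Lambda=Cr^m\delta^{-m}(1+N(\rho)),\qquad
\varepsilon=Cr^mL_r^4\Big(\ell^2+\frac{\rho^q}{q}\Big)\delta^{-m(1-q/2)} .
\]
\end{proposition}

\subsection*{Proof of Theorem \ref{thm1}}

We may assume $u\ne0$. If $\sigma_k=0$, then $u_{k-1}=0$ by \eqref{weak}, and all later terms vanish.

\step{A recursion over dyadic levels}

Let $U\ge\|u\|$ and $t_j=2^{-j}U$ for $j\ge0$. Define
\[
n_j=\min\{n\ge0:\sigma_{n+1}\le t_j\},\qquad R_j=\|u_{n_j}\|^2/t_j^2 .
\]
By \eqref{energy}, the $n_j$ are finite and $n_0=0$. For $n_i<k\le n_{i+1}$ we have $\sigma_k>t_{i+1}$. Hence, for $0\le s\le2$,
\begin{equation}\label{block}
\sum_{n_i<k\le n_{i+1}}\sigma_k^s\le t_{i+1}^{s-2}\|u_{n_i}\|^2\le4t_i^sR_i .
\end{equation}
Taking $s=0$, and then $s=q$ in \eqref{key}, we get
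\begin{equation}\label{rec}
n_j\le4\sum_{i<j}R_i,\qquad R_j\le\Lambda(1+D(t_j))+4\varepsilon\sum_{i<j}2^{q(j-i)}R_i .
\end{equation}
Suppose that
\begin{equation}\label{small}
q<\tau,\qquad\varepsilon\le(\tau-q)/12 .
\end{equation}
Then $4\varepsilon\sum_{k\ge1}2^{-(\tau-q)k}\le1/(3\log2)<1/2$. Multiply the second inequality in \eqref{rec} by $2^{-\tau j}$, and take the maximum or the sum over a finite range $0\le j\le j_0$. The last term is absorbed by the left side. Letting $j_0\to\infty$, we obtain
\begin{equation}\label{solved}
\big\|(2^{-\tau j}R_j)_j\big\|_{\ell^p}\le2\Lambda\,\big\|\big(2^{-\tau j}(1+D(t_j))\big)_j\big\|_{\ell^p},\qquad p\in\{1,\infty\}.
\end{equation}

\step{Choice of the parameters}

In the rest of this proof the constants also depend on $\beta$. The condition $(m-2)\beta<1$ is equivalent to $m(1-\tau/2)<2$. Choose $q\in(0,\tau)$ and $\vartheta\in(0,1)$ with $m(1-q/2)<2(1-\vartheta)$, and then $r$ with $\vartheta rq>m$. Put $\ell=\delta^{1-\vartheta}$, so that $\rho=(2\delta^\vartheta)^r$. For small $\delta$ the hypotheses of Proposition \ref{prop} hold, and $\varepsilon\to0$ as $\delta\to0$. We fix $\delta$ so that \eqref{small} holds.

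\step{Conclusion}

For \eqref{main}, let $U=\sup_n(n+1)^\beta e_n(u)$, which we may assume finite. Then $U\ge e_0(u)=\|u\|$. Using \eqref{best} with $n=\lfloor j/2\rfloor$ gives $s_j(u)\le CUj^{-1/\tau}$. Since $\tau<2$,
\[
D(t)\le\int_0^\infty\log\big(1+CU^2t^{-2}x^{-2/\tau}\big)\,dx\le C(U/t)^\tau .
\]
By \eqref{solved} with $p=\infty$, $R_j\le C2^{\tau j}$. Therefore
\[
n_j\le C_12^{\tau j},\qquad\|u_{n_j}\|\le CU2^{-(1-\tau/2)j}=CU2^{-\beta\tau j}.
\]
For $n\ge C_1$, take the largest $j$ with $C_12^{\tau j}\le n$. Then $\|u_n\|\le\|u_{n_j}\|\le CUn^{-\beta}$. For $n<C_1$ use $\|u_n\|\le U$.

For \eqref{mainsum}, take $U=\|u\|\le C|u|_\tau$. For every $s>0$ we have $\sum_jt_j^\tau\log(1+s^2/t_j^2)\le Cs^\tau$, as one sees by summing separately over $t_j\ge s$ and $t_j<s$. Now \eqref{block}, and \eqref{solved} with $p=1$, give
\[
\sum_k\sigma_k^\tau\le4\sum_jt_j^\tau R_j\le8\Lambda\sum_jt_j^\tau(1+D(t_j))\le C|u|_\tau^\tau .
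\]
This completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm2}}

By Lemma \ref{lem:op}(b), $s_j(u)=O(j^{-1/\tau})$ for every $\tau>0$. Hence $e_n(u)=O(n^{-\beta})$ for every $\beta$, and Theorem \ref{thm1} applies. \qed

\subsection*{Proof of Theorem \ref{thm3}}

Here the constants may depend on $f$, and we assume $u\neq0$.

\step{Consequences of analyticity}

We expand $B$ by means of $e^Y=\sum_{i\in\mathbb N_0^{N_2}}\theta^i\phi(x)^i/i!$. We take $\psi_i=\phi^i$ under (X) and $\psi_i=\theta^i$ under (M). In both cases $\|B_i\|\le C^{|i|}/i!$. For a small fixed $\ell_0$, Cauchy's estimates give $\omega_i\le C^{|i|}$ uniformly in $r$. Thus $\sup_rL_r<\infty$.

By the Lax--Milgram lemma, $\mu\mapsto u(\mu)$ extends holomorphically to a strip around $\mathbb R^{N_2}$ on which $|\operatorname{Im}Y|<1$. Its Chebyshev expansion on a cube containing $\Omega_\mu$, truncated to degree less than $k$ in each variable, has error at most $Ce^{-ck}$ and rank at most $k^{N_2}$. Consequently
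\[
D(t)\le k^{N_2}\log(1+C/t^2)+Ce^{-2ck}/t^2 .
\]
Take $U=\|u\|$, $t=t_j$, and $k$ a large multiple of $1+j$. For $0<q\le1/2$ this gives
\begin{equation}\label{Dan}
1+D(t_j)\le C(1+j)^{N_2+1}\le Cq^{-N_2-1}4^{qj}.
\end{equation}

Let $q$ be small and $0<\delta\le q$. Put $\ell=4\delta$ and $r=\lceil3q^{-1}\log_2(1/\delta)\rceil$. Then $\rho=2^{-r}$ and $\rho^q/q\le\delta^2$, so
\[
\varepsilon\le Cr^m\delta^{2-m(1-q/2)} .
\]
If $\varepsilon\le q/12$, then \eqref{small} holds with $\tau=2q$. In that case \eqref{rec}, \eqref{solved} and \eqref{Dan} yield
\begin{equation}\label{an}
n_j\le\Lambda'4^{qj},\qquad\|u_{n_j}\|^2\le\Lambda'2^{-j},\qquad\Lambda'=C\Lambda q^{-N_2-2}.
\end{equation}

\step{Parts (a) and (b)}

Here $m=2$. Take $\delta=q^{6/q}$. Then $r=O(q^{-2}\log(1/q))$ and $\varepsilon\le Cr^2q^6=O(q^2\log^2(1/q))$, so \eqref{an} holds for small $q$. Lemma \ref{lem:flux} gives $N(\rho)\le C4^r$ in (a) and $N(\rho)\le1$ in (b). Hence
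\[
\log\Lambda'\le Cq^{-\nu}\log(1/q),
\]
with $\nu=2$ in (a) and $\nu=1$ in (b). For large $n$, take $q=C_2(\log\log n/\log n)^{1/\nu}$, with $C_2$ so large that $\Lambda'\le\sqrt n$. Let $j=\lfloor(\log_2n)/(4q)\rfloor$. Then $n_j\le n$, and
\[
\|u_n\|^2\le\sqrt n\,2^{-j}\le\exp(-cq^{-1}\log n).
\]
This is the stated bound in both cases.

\step{Part (c)}

Here $m=1$ and $N(\rho)\le1$. Take $\delta=q^3$. Then $r=O(q^{-1}\log(1/q))$, $\varepsilon=O(q^2\log(1/q))$ and $\Lambda'=O(q^{-N_2-7})$. For large $j$, \eqref{an} with $q=1/j$ gives $n_j\le Cj^{N_2+7}$ and $\|u_{n_j}\|\le Ce^{-cj}$. The claim follows because $\|u_n\|$ is nonincreasing. \qed

\subsection*{Proof of Proposition \ref{prop}}

We take $c_0\le\ell_0/2$, and decrease it once below.

\step{The local operators}

Intersect $Z$ with the half-open cubes of a grid of side $\delta$. This gives at most $C\delta^{-m}$ nonempty cells $Q$. In each cell choose a point $z_Q$, and put $B_Q=B(z_Q)$ and $\xi=(z-z_Q)/\ell$. On $Q$, every coordinate of $\xi$ has modulus at most $\delta/\ell\le1/4$.

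For a scalar polynomial $\pi$ in $\xi$, let $|\pi|$ be the Euclidean norm of its coefficients. By Cauchy--Schwarz,
\begin{equation}\label{sup}
\|\pi\|_{L^\infty(Q)}\le C|\pi|,
\end{equation}
with $C$ independent of the degree.

Let $\mathcal H_Q$ be the space of polynomials $p=\sum_{|\alpha|\le r}\xi^\alpha p_\alpha$ with $p_\alpha\in H$, normed by
\[
\|p\|^2=\sum_\alpha(B_Qp_\alpha,p_\alpha)_H .
\]
The number of monomials is $J\le(2r)^m$. Let $\mathcal L_Q$ be the space of restrictions to $Q$ of elements of $\mathcal L$, with norm $\|\cdot\|_Q$. Let $P_Q$ be the orthogonal projection in $\mathcal L_Q$ whose kernel is spanned by the functions $\xi^\alpha e|_Q$ with $|\alpha|\le r$ and $e\in\mathcal E_\rho$. This kernel has dimension at most $JN(\rho)$. Define $S_{k,Q}:\mathcal H_Q\to\mathcal L_Q$ and the potential $\Psi_k$ by
\[
S_{k,Q}\,p=P_Q\sum_{|\alpha|\le r}\xi^\alpha\,(T_kB_Qp_\alpha)|_Q,\qquad
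\Psi_k=\sum_Q\Phi_t(S_{k,Q}).
\]

\step{The initial and final values of the potential}

The restriction of $S_{0,Q}$ to the multiples of one monomial has singular values at most $\sqrt{c_2}\,s_j(u)$. By \eqref{split},
\begin{equation}\label{initial}
\Psi_0\le CJ\delta^{-m}D(t).
\end{equation}

Since $\sigma_{n+1}\le t$, \eqref{Tn} gives $\|T_n\|\le Ct$. Write $T_{n,Q}h=(T_nh)|_Q$. The restriction of $S_{n,Q}$ to constant polynomials has singular values comparable to those of $P_QT_{n,Q}$, and they are at most $Ct$. On bounded subsets of $[0,\infty)$ we have $\log(1+x)\ge cx$. Hence \eqref{split} gives $\|P_QT_{n,Q}\|_{\mathcal S_2}^2\le Ct^2\Phi_t(S_{n,Q})$. Also $\|(I-P_Q)T_{n,Q}\|_{\mathcal S_2}^2\le CJN(\rho)t^2$. Summing over the cells,
\begin{equation}\label{final}
\|u_n\|^2/t^2\le C\Psi_n+CJ\delta^{-m}N(\rho).
\end{equation}
It remains to prove that $\Psi_k-\Psi_{k-1}$ is at most a quantity of the form $\varepsilon(\sigma_k/t)^q$.

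\step{One step on one cell}

Fix $k\ge1$. If $\sigma_k=0$, then $\Psi_k=\Psi_{k-1}$. Otherwise rescale the two factors so that $h=h_k$ has norm one in $H$. Let $\mathcal N\subset\mathcal H_Q$ consist of the products $\pi h$, where $\pi$ is a scalar polynomial of degree at most $r$. Then $\dim\mathcal N=J$, and $\|\pi h\|$ is comparable to $|\pi|$. If $p\perp\mathcal N$, then $(B_Qp_\alpha,h)_H=0$ for all $\alpha$. By \eqref{same}, $S_{k,Q}$ and $S_{k-1,Q}$ agree on $\mathcal N^\perp$, so
\begin{equation}\label{perp}
\Phi_t(S_{k,Q}|_{\mathcal N^\perp})\le\Phi_t(S_{k-1,Q}).
\end{equation}

Put $g_i=T_kB_ih$, so that $F_k=\sum_i\psi_ig_i$. Let $F'$ be the component of $F_k$ orthogonal to $\mathcal E_\rho$, and set
\[
y_Q=\sum_i\omega_i\|g_i\|_Q+\rho^{-1}\|F'\|_Q .
\]
The functions $g_i$ and $F'$ do not depend on $Q$. Minkowski's inequality, \eqref{Tn} and Lemma \ref{lem:flux} therefore give
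\begin{equation}\label{ysum}
\Big(\sum_Qy_Q^2\Big)^{1/2}\le\sum_i\omega_i\|g_i\|_{\mathcal L}+\rho^{-1}\|F'\|_{\mathcal L}\le CL_r\sigma_k .
\end{equation}

Write $\tilde\psi_i=\psi_i-\psi_i(z_Q)$. Then $T_kB_Qh=F_k-\sum_i\tilde\psi_ig_i$. The projection $P_Q$ annihilates $\pi(F_k-F')|_Q$. Thus, for $p=\pi h\in\mathcal N$,
\begin{equation}\label{SN}
S_{k,Q}\,p=P_Q\Big(\pi F'-\sum_i\pi\tilde\psi_i\,g_i\Big).
\end{equation}
Since $|\tilde\psi_i|\le C\omega_i\ell$ on $Q$, \eqref{sup} implies
\begin{equation}\label{normN}
\|S_{k,Q}|_{\mathcal N}\|\le C(\ell+\rho)y_Q .
\end{equation}

We next construct the vector $p'$ required by Lemma \ref{lem:det}. Let $\hat\psi_i$ be the Taylor polynomial of $\tilde\psi_i$ at $z_Q$ of degree $r$, written in the variable $\xi$. It has no constant term, and its coefficient of $\xi^\alpha$ has modulus at most $\omega_i(\ell/\ell_0)^{|\alpha|}$. The sum of these moduli is at most $C\omega_i\ell$. Let $\pi_i$ be the part of $\pi\hat\psi_i$ of degree at most $r$. Young's convolution inequality gives
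\begin{equation}\label{young}
|\pi_i|\le|\pi\hat\psi_i|\le C\omega_i\ell\,|\pi| .
\end{equation}
Observe that
\[
\sum_{|\alpha|>r}(\delta/\ell)^{|\alpha|}\le(2\delta/\ell)^r\sum_\alpha2^{-|\alpha|}=2^m\rho .
\]
By Taylor's theorem and $\ell\le\ell_0$, it follows that $\|\tilde\psi_i-\hat\psi_i\|_{L^\infty(Q)}\le2^m\omega_i\rho$. The same sum, with \eqref{young}, bounds the terms of $\pi\hat\psi_i$ of degree above $r$ by $C\omega_i\rho|\pi|$ on $Q$. Hence
\begin{equation}\label{taylor}
\|\pi\tilde\psi_i-\pi_i\|_{L^\infty(Q)}\le C\omega_i\rho\,|\pi| .
\end{equation}
Now put
\[
p'=-\sum_i\pi_i\,B_Q^{-1}B_ih\in\mathcal H_Q,\qquad\text{so that}\qquad S_{k,Q}\,p'=-P_Q\sum_i\pi_ig_i .
\]
By \eqref{young}, \eqref{SN} and \eqref{taylor},
\[
\|p'\|\le CL_r\ell\,\|p\|,\qquad\|S_{k,Q}\,p-S_{k,Q}\,p'\|_Q\le C\rho\,y_Q\|p\| .
\]
We choose $c_0$ so small that the factor $CL_r\ell$ here is at most $1/2$. Lemma \ref{lem:det}, with \eqref{perp} and \eqref{normN}, then yields
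\begin{equation}\label{incr}
\Phi_t(S_{k,Q})-\Phi_t(S_{k-1,Q})\le J\log(1+\chi_Q^2),\qquad
\chi_Q\le CL_r\ell\min\Big\{1,\frac{y_Q}{t}\Big\}+C\rho\,\frac{y_Q}{t}.
\end{equation}

\step{Summation over cells and steps}

For $a,b\ge0$ and $0<q\le2$ we have $\min\{1,a\}^2\le a^q$ and
\[
\log(1+(a+b)^2)\le2a^2+\log(1+2b^2)\le2a^2+4b^q/q .
\]
The last step uses $(1+x)^{q/2}\le1+x^{q/2}$. So the increment in \eqref{incr} is at most $CJ(L_r^2\ell^2+\rho^q/q)(y_Q/t)^q$. H\"older's inequality and \eqref{ysum} give
\[
\sum_Qy_Q^q\le C\delta^{-m(1-q/2)}L_r^2\,\sigma_k^q .
\]
Therefore
\[
\Psi_k-\Psi_{k-1}\le CJL_r^4\Big(\ell^2+\frac{\rho^q}q\Big)\delta^{-m(1-q/2)}\Big(\frac{\sigma_k}t\Big)^q .
\]
Sum over $1\le k\le n$, and use \eqref{initial}, \eqref{final} and $J\le(2r)^m$. This proves \eqref{key}. \qed

\end{document}
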